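# The NT-Xent loss alignment threshold

Claude

*Autonomous unpublished manuscript*

*A lower bound for average similarity*

## Abstract

The NT-Xent loss of SimCLR is meant to bring positive pairs together, and Ågren bounded their average similarity from above. We ask what that similarity can be at a local minimum of the loss, for $N$ free pairs in dimension $m$ at temperature $\tau$. For large $m$ and every $2\le N\le e^{\sqrt m}$, all local minima have average similarity exactly $1$ when $1/\tau\le 2m-5$. When $1/\tau\ge 2m$, there is a local minimum with $N=m$ and average similarity $-1$, and it attains Ågren's bound to within $\tau/(N-1)$. A second construction gives the same threshold, to first order, for batches of up to about $m^2/2$ pairs.

## 1 Introduction

Contrastive methods learn from unlabeled data by matching two views of one datapoint while separating them from the rest of a batch. SimCLR [Chen et al., 2020] does this with the NT-Xent loss. Ågren [2022] bounded the average similarity of positive pairs in terms of the loss, the batch size and the largest similarities in the batch. He read these three terms as constraints on the alignment that a trained model can reach, and left their interplay under training open.

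Much is known about global minima. Wang and Isola [2020] identified alignment and uniformity as the two objectives in the limit of many negative samples. When $N\le m+1$, the global minimizers are aligned pairs at the vertices of a regular simplex [Koromilas et al., 2024, C. Lee et al., 2025]. Gradient methods, however, can stop at local minima. Behnia and Thrampoulidis [2024] studied local minima of the supervised contrastive loss after relaxing the unit sphere to the unit ball. Calder and Lee [2025] studied the stability of embeddings that are already invariant under augmentation. These results do not say whether a local minimum on the sphere must align its pairs, particularly in the usual case $N\gg m$.

This paper shows that the worst-case average similarity at a local minimum jumps from $1$ to $-1$ between $1/\tau=2m-5$ and $1/\tau=2m$, where the worst case is over all $N\le e^{\sqrt m}$ and $m$ is large. Ågren's bound therefore cannot be improved to anything below $1$ on the first side of the threshold. On the second side, even its term $\log(2N)$ is essentially optimal for local minima.

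## 2 The SimCLR framework

Only the latent vectors produced by the encoder and projection head enter the loss. We use the following model.

- A **batch** consists of $2N$ vectors $z_1,\dots,z_{2N}\in\mathbb R^m$, with $N\ge2$ and $m\ge3$. They are free variables. Since similarity is cosine similarity, we take them to be unit vectors and write $t_{ij}=\langle z_i,z_j\rangle$.
- The indices form $N$ **positive pairs** $a=\{i,i'\}$. A pair is *aligned* if $z_i=z_{i'}$ and *separated* otherwise.
- The **average similarity** is $A=\frac1{2N}\sum_i t_{ii'}$.
- A batch is **stable** if the loss has zero gradient and positive semidefinite Hessian on the product of spheres. Every local minimum is stable. Under standard conditions, gradient methods avoid all other critical points from almost every start [J. D. Lee et al., 2019].

## 3 The NT-Xent loss

Put $\beta=1/\tau$. With both views used as anchors, as in SimCLR, the loss is

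$$
\mathcal L=\frac1{2N}\sum_i\big(\log Z_i-\beta t_{ii'}\big),\qquad Z_i=\sum_{j\ne i}e^{\beta t_{ij}}.\tag{1}
$$

Let $M_i=\max_{j\ne i}t_{ij}$. The estimate $\log Z_i\le\beta M_i+\log(2N)$ gives Ågren's inequality

$$
A\le\tau\log(2N)-\tau\mathcal L+\frac1{2N}\sum_iM_i.\tag{2}
$$

The original also allows $j=i$ in the maximum, so (2) is its stronger form.

To differentiate (1), define

$$
P_{ij}=\frac{e^{\beta t_{ij}}}{Z_i},\qquad w_{ij}=P_{ij}+P_{ji},\qquad q_i=1-P_{ii'}>0,\qquad \alpha_a=q_i+q_{i'}.
$$

Thus $q_i$ is the weight that anchor $i$ gives to its negative samples. A batch is critical exactly when there are real numbers $\lambda_i$ such that

$$
\sum_{j\notin a}w_{ij}z_j-\alpha_az_{i'}=\lambda_iz_i\qquad\text{for all }a\text{ and }i\in a.\tag{3}
$$

Now move each $z_i$ along a great circle with velocity $y_i\perp z_i$. The first and second derivatives of $t_{ij}$ are

$$
\xi_{ij}=\langle y_i,z_j\rangle+\langle z_i,y_j\rangle,\qquad
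\zeta_{ij}=2\langle y_i,y_j\rangle-t_{ij}\big(|y_i|^2+|y_j|^2\big).
$$

The second derivative of $2N\tau\mathcal L$ is therefore

$$
Q(y)=\sum_i\sum_{j\ne i}\big(P_{ij}-\mathbf 1_{[j=i']}\big)\zeta_{ij}+\beta\sum_i\operatorname{Var}_{j\sim P_i}(\xi_{ij}).\tag{4}
$$

A stable batch has $Q\ge0$. Conversely, suppose that at a critical batch $Q$ is positive definite on the orthogonal complement of the rotations $y_i=\Omega z_i$, $\Omega^\top=-\Omega$. Since the loss is rotation invariant, the batch is then a local minimum, strict up to rotations.

## 4 The lower bound

Suppose that a stable batch contains a separated pair. We show that every such pair needs a large weight from other anchors to stay apart, and then find one that does not receive it.

### 4.1 One separated pair

For a separated pair $a=\{i,i'\}$, equation (3) gives

$$
T_a:=\lambda_i+\lambda_{i'}+2\alpha_a=2\alpha_a(1-t_{ii'})+\sum_{l\in a}\sum_{j\notin a}w_{lj}t_{lj}.\tag{5}
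$$

Subtract the two equations (3) of the pair and take the inner product with $\delta=z_i-z_{i'}$:

$$
(\lambda_i+\lambda_{i'}-2\alpha_a)(1-t_{ii'})=\sum_{j\notin a}(P_{ij}-P_{i'j})\langle z_j,\delta\rangle+\sum_{j\notin a}(P_{ji}-P_{ji'})\langle z_j,\delta\rangle.
$$

The first sum equals $\langle\nabla f(z_i)-\nabla f(z_{i'}),\delta\rangle$ for the convex function

$$
f(x)=\tau\log\Big(e^{\beta t_{ii'}}+\sum_{j\notin a}e^{\beta\langle x,z_j\rangle}\Big),
$$

in which $t_{ii'}$ is held fixed. It is therefore nonnegative. Each term of the second sum is nonnegative because the exponential is increasing. Since $t_{ii'}<1$, we obtain

$$
T_a\ge4\alpha_a.\tag{6}
$$

Next give both members of $a$ the same unit velocity $y\perp z_i,z_{i'}$, and keep all other vectors fixed. Bounding each variance in (4) by a second moment gives

$$
0\le Q\le-T_a+\beta\sum_{l\in a}\sum_{j\notin a}w_{lj}\langle y,z_j\rangle^2.
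$$

Summing over $m-2$ orthonormal choices of $y$ yields

$$
(m-2)T_a\le\beta\sum_{l\in a}\sum_{j\notin a}w_{lj}(1-t_{lj}^2).\tag{7}
$$

For a parameter $r\in(0,1]$, put

$$
\gamma=\beta(1/r-r),\qquad\varphi(t)=\beta(1-t^2)-\gamma t.
$$

If $\gamma\le m-2$, we can apply (5) to $\gamma T_a$ and (6) to $(m-2-\gamma)T_a$. Then (7) becomes

$$
4(m-2-\gamma)\alpha_a\le\sum_{l\in a}\sum_{j\notin a}w_{lj}\varphi(t_{lj}).\tag{8}
$$

The function $\varphi$ is concave, vanishes at $r$, and is at most $\beta+\gamma$ on $[-1,1]$. Its tangent at $r$ gives $\varphi(t)\le\beta(r+1/r)(r-t)$. Since $xe^{-x}\le1/e$, its positive part satisfies

$$
\varphi_+(t)e^{\beta t}\le(r+1/r)e^{\beta r-1}.\tag{9}
$$

### 4.2 The choice of pair

Let $U$ be the set of indices in separated pairs and $V$ the set of indices in aligned pairs. For a separated pair $a$, define

$$
I_a=\sum_{l\in a}\Big(\sum_{j\in U\setminus a}P_{jl}+\sum_{j\in V}P_{lj}\Big).
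$$

In $\sum_aI_a$, every weight from an anchor in $U$ to one of its negative samples occurs exactly once. Hence $\sum_aI_a=\sum_a\alpha_a$, with both sums over separated pairs. Fix a separated pair with $I_a\le\alpha_a$.

For $l\in a$ and $j\in V$ we have $Z_j\ge e^\beta\ge e^{\beta t_{ll'}}$, and so

$$
P_{jl}-P_{lj}=P_{jl}(1-Z_j/Z_l)\le q_lP_{jl}.
$$

Inserting this and $I_a\le\alpha_a$ in (8) gives

$$
4(m-2-\gamma)\alpha_a\le\sum_{l\in a}\sum_{j\notin a}P_{lj}\varphi(t_{lj})+(\beta+\gamma)\alpha_a+E,\tag{10}
$$

where

$$
E=\sum_{l\in a}q_l\sum_{j\in V}P_{jl}\varphi_+(t_{lj}).
$$

To bound $E$, we use an inequality that holds for every batch:

$$
\sum_i\frac1{Z_i+1+\beta}\le1.\tag{11}
$$

To prove it, let $K_{ij}=e^{\beta t_{ij}}$ for $i\ne j$, let $K_{ii}=1+\beta$, and let $x_i=1/\sum_jK_{ij}$. We have $K_{ij}\ge1+\beta t_{ij}$, and $(t_{ij})$ is positive semidefinite. Therefore

$$
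\Big(\sum_ix_i\Big)^2\le\sum_{i,j}K_{ij}x_ix_j\le\sum_{i,j}K_{ij}\frac{x_i^2+x_j^2}2=\sum_ix_i,
$$

which is (11).

For $j\in V$ we have $Z_j\ge e^\beta\ge1+\beta$. Thus $\sum_{j\in V}1/Z_j\le2\min(1,Ne^{-\beta})$, and (9) gives

$$
E\le2\alpha_a(r+1/r)e^{\beta r-1}\min(1,Ne^{-\beta}).\tag{12}
$$

### 4.3 Exact alignment

**Theorem 1.** *Every stable batch has $A=1$ if either of the following holds.*

*(i) $1\le\beta\le2m-5$ and $N\le e^{\beta/25}/\beta$.*

*(ii) For some $r\in(0,1]$,*

$$
m>2+\frac\beta2+\frac{3\beta}2\Big(\frac1r-r\Big)+\frac12\Big(r+\frac1r\Big)e^{\beta r-1}\min(1,Ne^{-\beta}).\tag{13}
$$

*Proof.* Suppose that $A<1$, and let $a=\{i,i'\}$ be the pair chosen above.

Under (ii) we have $\gamma<m-2$. The double sum in (10) is at most $(\beta+\gamma)\alpha_a$, so $4(m-2)\le2\beta+6\gamma+E/\alpha_a$. By (12), this contradicts (13).

Under (i) we have $4(m-2)\ge2\beta+2$. For $l\in a$ put $R_l=\sum_{j\notin a}e^{\beta t_{lj}}$, and label the pair so that $R_i\ge R_{i'}$. The two anchors share the same positive term, so $q_{i'}\le\alpha_a/2$. There are two cases.

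*Case 1: $R_i<2e^\beta/\beta$.* Take $r=1$, so that $\gamma=0$. For both $l\in a$,

$$
\sum_{j\in V}P_{jl}\le e^{-\beta}R_l<2/\beta.
$$

Hence $E<2\alpha_a$, and (10) gives $4(m-2)<2\beta+2$, a contradiction.

*Case 2: $R_i\ge2e^\beta/\beta$.* Take $r=24/25$, so that $\gamma<\beta/12<m-2$. Let $\bar t$ be the mean of $t_{ij}$ under the distribution $e^{\beta t_{ij}}/R_i$ on $j\notin a$. This distribution has entropy $\log R_i-\beta\bar t\le\log(2N)$. The bound on $N$ therefore gives $\bar t\ge r$.

By Jensen's inequality, anchor $i$ contributes at most $q_i\varphi(\bar t)\le0$ to the double sum in (10). Anchor $i'$ contributes at most $(\beta+\gamma)\alpha_a/2$. By (12),

$$
E\le\frac{2(r+1/r)}{e\beta}\,\alpha_a<2\alpha_a.
$$

Hence $4(m-2)<\frac32\beta+\frac{11}2\gamma+2<2\beta+2$, again a contradiction. ∎

The two parts together cover every temperature on one side of the threshold.

**Corollary 2.** *Let $m$ be sufficiently large, $N\le e^{\sqrt m}$ and $1/\tau\le2m-5$. Then every stable batch has $A=1$. If also $N\le m$, every stable batch is a global minimum.*

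*Proof.* If $\beta\ge26\sqrt m$, part (i) applies for large $m$. If $e\le\beta<26\sqrt m$, take $r=(\log\beta)/\beta$. The right side of (13) is then at most

$$
2+\beta/2+2\beta^2/\log\beta=O(m/\log m).
$$

If $\beta<e$, take $r=1$, which makes the right side less than $9$. This proves the first claim.

For an aligned critical batch, (3) is a nontrivial linear relation among the $N$ vectors representing the pairs. If $N\le m$, some unit vector $u$ is therefore orthogonal to the batch. Let $(\tilde z_i)$ be any other batch, with similarities $\tilde t_{ij}$. For each coordinate $h$, use the velocities $y_i=\tilde z_i(h)u$ in (4). All $\xi_{ij}$ vanish, and summing over $h$ gives

$$
\sum_i\sum_{j\ne i}\big(P_{ij}-\mathbf 1_{[j=i']}\big)(\tilde t_{ij}-t_{ij})\ge0.
$$

The loss is convex in the similarities, so $\mathcal L(\tilde z)\ge\mathcal L(z)$. ∎

An approximate version holds with no restriction on the batch size.

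**Corollary 3.** *If $\tau(m-2)\ge8$, then for every $N$, every stable batch satisfies*

$$
A\ge1-\frac7{\tau(m-2)}.
$$

*Proof.* Put $b=\beta/(m-2)\le1/8$, and assume $A<1$. Then (13) fails for every $r$. If $\beta\le1$, it would hold at $r=1$: its right side is at most $7/2$, and is below $3$ when $m=3$, since then $\beta\le1/8$. Hence $\beta>1$.

Sum (8), with $\gamma=0$, over the separated pairs. This gives $\sum_{i\in U}q_i\le bN$. So the indices $i\in U$ with $q_i>1/2$ form at most a fraction $b$ of the batch.

Now take $r=4b\le1/2$. Using $r+1/r\le5/(4r)$, the failure of (13) gives

$$
e^{\beta r}\min(1,Ne^{-\beta})>9\beta.
$$

Thus $\beta r>2$ and $N>9\beta e^{\beta(1-r)}$. An index with $q_i\le1/2$ and $t_{ii'}\le1-r$ has $Z_i+1+\beta\le4e^{\beta(1-r)}$. By (11), such indices form at most a fraction $2/(9\beta)<r/9$ of the batch.

All remaining indices have $t_{ii'}>1-r$. Hence $1-A\le r+2(b+r/9)<7b$. ∎

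## 5 The antipodal batches

We now construct local minima with $A=-1$. Given unit vectors $b_1,\dots,b_N$, let pair $a$ consist of $z_{a,\sigma}=\sigma b_a$ for $\sigma=\pm1$. Every choice of velocities can be written as $y_{a,\sigma}=\eta_a+\sigma\theta_a$ with $\eta_a,\theta_a\perp b_a$. Put

$$
\|\eta\|^2=\sum_a|\eta_a|^2,\quad\|\theta\|^2=\sum_a|\theta_a|^2,\quad v=\sum_a\eta_a,\quad D_{ac}=\langle\theta_a,b_c\rangle+\langle b_a,\theta_c\rangle.
$$

Within a pair, $\xi=0$ and $\zeta=4|\eta_a|^2$. Between different pairs,

$$
\xi_{(a,\sigma),(c,\sigma')}=\sigma'\langle\eta_a,b_c\rangle+\sigma\langle b_a,\eta_c\rangle+\sigma\sigma'D_{ac}.\tag{14}
$$

### 5.1 One orthonormal basis

**Theorem 4.** *Let $N=m$ and $1/\tau\ge2m$. The antipodal batch on an orthonormal basis is a local minimum, strict up to rotations. It has $A=-1$, and the two sides of (2) differ by at most $\tau/(N-1)$.*

*Proof.* Every anchor has $Z_i=Z=2m-2+e^{-\beta}$ and gives weight $1/Z$ to each negative sample. The negative samples cancel in pairs in (3), so the batch is critical.

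In the first sum of (4), the negative samples contribute $8(|v|^2-\|\eta\|^2)/Z$ and the positive pairs contribute $-8(2m-2)\|\eta\|^2/Z$. By (14), the second moments of $\xi$ add up to

$$
\frac1Z\Big(8\|\eta\|^2+4\sum_{a\ne c}D_{ac}^2\Big).
$$

The mean of $\xi$ at anchor $(a,\sigma)$ is $2\sigma\langle b_a,v\rangle/Z$, so the squared means add up to $8|v|^2/Z^2$. Altogether,

$$
\frac Z8Q=(\beta-2m+1)\|\eta\|^2+\Big(1-\frac\beta Z\Big)|v|^2+\frac\beta2\sum_{a\ne c}D_{ac}^2.
$$

Since $\eta_a\perp b_a$, each coordinate of $v$ has at most $m-1$ nonzero summands. Thus $|v|^2\le(m-1)\|\eta\|^2$. As $\beta>Z>2(m-1)$, the first two terms are at least $\|\eta\|^2$ times

$$
\beta\Big(1-\frac{m-1}Z\Big)-m>\frac\beta2-m\ge0.
$$

So $Q\ge0$, with equality only when $\eta=0$ and $D=0$. These velocities are exactly the rotations.

Finally, $M_i=0$ and $\mathcal L=\beta+\log Z$. The right side of (2) is $-1+\tau\log(2N/Z)\le-1+\tau/(N-1)$. ∎

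### 5.2 Mutually unbiased bases

The threshold persists when the batch is much larger than the dimension. Orthonormal bases of $\mathbb R^m$ are *mutually unbiased* if vectors from different bases have inner product $\pm1/\sqrt m$. When $m$ is a power of $4$, there exist $m/2+1$ such bases [Calderbank et al., 1997].

**Theorem 5.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Take $k$ mutually unbiased bases of $\mathbb R^m$, where $C\sqrt m\le k\le m$. If $1/\tau\ge(2+\varepsilon)m$, then the antipodal batch on their $N=km$ vectors is a local minimum, strict up to rotations.*

*Proof.* Put $\mu=1/\sqrt m$, $d=(k-1)m$ and $\kappa_{ac}=\sqrt m\langle b_a,b_c\rangle$. Write $\sum'$ for a sum over ordered pairs $a,c$ in different bases, where $\kappa_{ac}=\pm1$.

All $Z_i$ are equal. In (3) for the anchor $b_a$, the negative samples from its own basis cancel. Any other basis $B$ contributes a multiple of $\sum_{c\in B}\langle b_a,b_c\rangle b_c=b_a$. So the batch is critical.

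Each anchor has $d$ neighbours at similarity $\mu$, and all its other similarities are nonpositive. Replace $P_i$ in (4) by the uniform distribution on these neighbours. Both weight matrices are symmetric, and their rows differ by $O(e^{-\beta\mu})$ in $\ell^1$. Also $|\zeta_{ij}|$ and $\xi_{ij}^2$ are at most $2(|y_i|^2+|y_j|^2)$. The replacement therefore changes $Q$ by

$$
O(\beta e^{-2\sqrt m})\big(\|\eta\|^2+\|\theta\|^2\big).\tag{15}
$$

The neighbours of $(a,\sigma)$ are the points $(c,\sigma\kappa_{ac})$. Summing over $\sigma$ removes the mixed terms in $\eta$ and $\theta$. The new form is $2(Q_\eta+Q_\theta)$, where

$$
\begin{aligned}
Q_\eta&=-(4+2\mu)\|\eta\|^2+\frac2d{\sum}'\langle\eta_a,\eta_c\rangle+\beta\sum_a\operatorname{Var}_c(F_{ac}),\\
Q_\theta&=-2\mu\|\theta\|^2+\frac2d{\sum}'\kappa_{ac}\langle\theta_a,\theta_c\rangle+\beta\sum_a\operatorname{Var}_c(\kappa_{ac}D_{ac}).
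\end{aligned}
$$

Here $F_{ac}=\kappa_{ac}\langle\eta_a,b_c\rangle+\langle b_a,\eta_c\rangle$, and $c$ is uniform outside the basis of $a$.

*The form $Q_\eta$.* Normalize $\|\eta\|=1$ and put $x=|v|^2/N\in[0,1]$. For a basis $B$ let $v_B=\sum_{a\in B}\eta_a$, so that $\sum_B|v_B|^2\le m$. Then

$$
\frac2d{\sum}'\langle\eta_a,\eta_c\rangle=\frac2d\Big(|v|^2-\sum_B|v_B|^2\Big)\ge2x-\frac2{k-1}.
$$

The second moments of $F$ add up to

$$
\frac1d{\sum}'F_{ac}^2=\frac2m+\frac{2\sqrt m}dX,\qquad X=\sum_{a,c}\langle b_a,b_c\rangle\langle\eta_a,b_c\rangle\langle b_a,\eta_c\rangle,
$$

because the terms of $X$ within one basis vanish.

To bound $X$, consider the tensor $W=\sum_a(b_a\otimes b_a-I/m)\otimes\eta_a$, and let $W^*$ be $W$ with its last two factors exchanged. Using $\eta_a\perp b_a$ and unbiasedness, we find

$$
\langle W,W^*\rangle=X+\frac{|v|^2}{m^2},\qquad|W|^2=1-\frac1m\sum_B|v_B|^2\le1.
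$$

Hence $X\ge-1-k/m\ge-2$.

For $a\in B$, the mean of $F_{ac}$ is $\langle b_a,v-v_B\rangle/d$. The squared means add up to

$$
\frac{(k-2)|v|^2+\sum_B|v_B|^2}{d^2}\le\frac{x+(k-1)^{-2}}m.
$$

Combining these estimates and using $\mu\le\sqrt m/k$ gives

$$
Q_\eta\ge(2-x)\Big(\frac\beta m-2\Big)-\frac\beta m\,O\Big(\frac{\sqrt m}k\Big)\ge\frac\beta m\Big(\frac\varepsilon{2+\varepsilon}-O(1/C)\Big).\tag{16}
$$

*The form $Q_\theta$.* Its middle term equals

$$
\frac{2\sqrt m}d\Big(\Big|\sum_ab_a\otimes\theta_a\Big|^2-\|\theta\|^2\Big)\ge-2\mu\|\theta\|^2.
$$

Let $\Theta_B=\sum_{a\in B}\theta_ab_a^\top$ and $S=\sum_B\Theta_B$. Orthogonality to the rotations means that $S$ is symmetric. In that case, with Frobenius norms,

$$
{\sum}'D_{ac}^2=\sum_{B\ne B'}|\Theta_B+\Theta_{B'}^\top|^2\ge2(k-2)\|\theta\|^2+2|S|^2.
$$

The mean of $\kappa_{ac}D_{ac}$ is $\sqrt m\,b_a^\top Sb_a/d$. The squared means add up to at most $mk|S|^2/d^2\le2|S|^2/d$. For $k\ge3$ it follows that

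$$
Q_\theta\ge\Big(\frac\beta m-4\mu\Big)\|\theta\|^2.\tag{17}
$$

The hypothesis forces $m\ge C^2$. For large $C$, the lower bounds (16) and (17) are therefore positive and dominate the error (15), uniformly in $\beta\ge(2+\varepsilon)m$. So $Q$ is positive definite on the complement of the rotations. ∎

## 6 Final remarks

In the range of Corollary 2, the three terms of (2) place no limit on alignment, since every stable batch has $A=1$. Past the threshold, Theorem 4 shows that local minimality guarantees nothing beyond $A\ge-1$. It also shows that $\log(2N)$ in (2) cannot be replaced by $\log(2N-2)$, even for local minima.

Although Corollary 2 is asymptotic, condition (13) applies at practical sizes. Take the SimCLR dimension $m=128$. The choice $r=1/4$ gives exact alignment for every batch size when $\beta\le14$. For $N\le4096$, the choice $r=1/2$ covers $14\le\beta\le45$, and $r=1-9.02/\beta$ covers $45\le\beta\le190$. All these batches are thus aligned at every local minimum when $\tau\ge1/190$, while a local minimum with $A=-1$ exists for $N=128$ when $\tau\le1/256$.

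The threshold is a worst case over batch sizes. We have shown that it is attained for the sizes in Theorems 4 and 5, and we do not claim this for every $N$. We also leave open the window $2m-5<1/\tau<2m$, and exact alignment for batches too large for Theorem 1. All results concern free latent vectors, so a network of limited capacity may add constraints of its own.

## 7 Acknowledgments

Several ideas are adapted from earlier work. Averaging a Hessian inequality over tangent directions is standard for low-rank semidefinite programs [Mei et al., 2017]. The last step of Corollary 2 is the rank-deficiency argument of Journée et al. [2010]. Inequality (11) is an instance of the maximum diversity principle of Leinster and Meckes [2016]. O'Carroll et al. [2022] used the configuration of Theorem 4 as a spurious minimum for specially chosen Max-Cut costs.
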